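\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\nul}{null}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Wt}{\widetilde{W}}
\newcommand{\Ht}{\widetilde{H}}
\newcommand{\SD}{S_{\Delta}^{-1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{Inexact and dual multilevel FETI-DP methods\\[4pt]
\large Lagrange multipliers on every level and the relation to BDDC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For symmetric positive definite problems, we construct FETI-DP methods that carry Lagrange multipliers on any number of the finest levels of a substructuring hierarchy and treat the remaining coarse problem by an arbitrary linear solver. We prove that, apart from the eigenvalue one, the preconditioned operator has the same Jordan form as that of BDDC with the same components. If the averaging preserves the coarse degrees of freedom, the preconditioner is the usual block-triangular one. Otherwise it contains a correction that needs no additional solves, and an example shows that the correction cannot be omitted. With multipliers on all decomposition levels, we obtain a positive definite dual system that is solved by one conjugate gradient iteration and has the nonunit eigenvalues of multilevel BDDC. For symmetric positive definite coarse solvers we also compare the Krylov iterations of the two families step by step.
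\end{abstract}

\section{Introduction}

Two methods dominate iterative substructuring: \emph{Finite Element Tearing and Interconnecting -- Dual, Primal} (FETI-DP), due to Farhat et al.~\cite{Farhat}, and \emph{Balancing Domain Decomposition by Constraints} (BDDC), due to Dohrmann~\cite{Dohrmann}. The unknowns of the first are Lagrange multipliers, and those of the second are the original degrees of freedom. Mandel, Dohrmann and Tezaur~\cite{MDT} proved that the two preconditioned operators have essentially the same eigenvalues when they are built from the same components. Shorter proofs and statements about multiplicities were given by Li and Widlund~\cite{LW06}, Brenner and Sung~\cite{BS}, and Mandel and Soused\'{\i}k~\cite{MS}. All of these results assume that the coarse problem is solved exactly.

In BDDC the coarse solve belongs to the preconditioner, so it is easy to approximate. This leads to the three-level method of Tu~\cite{Tu} and the multilevel method of Mandel, Soused\'{\i}k and Dohrmann~\cite{MSD}. In FETI-DP it belongs to the operator. Klawonn and Rheinbach~\cite{KR08} proposed a hybrid three-level method, and Toivanen, Avery and Farhat~\cite{TAF} solve the coarse problems by recursive calls to FETI-DP. The inexact methods of Klawonn and Rheinbach~\cite{KR07} iterate instead on a saddle-point system with a block-triangular preconditioner. Their convergence estimates, based on~\cite{Klawonn}, require a suitable scaling of the approximate solver.

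The work closest to ours is that of Soused\'{\i}k~\cite{Sousedik}, who uses multilevel BDDC as the coarse solver in the block-triangular preconditioner and calls the result \emph{primal} multilevel FETI-DP. His main theorem states that this method and multilevel BDDC have the same eigenvalues, with the possible exception of zero and one. Multipliers are used there on the first level only, and the definitions imply that the averaging preserves the coarse degrees of freedom. Agreement of the spectra for a multigrid coarse solver, and of the iteration counts, is observed numerically. The argument in~\cite{Sousedik} uses an assumption which, as stated, forces the coarse solve to be exact (Remark~\ref{rem:source}), and we do not rely on it.

We prove that theorem and extend it as follows, always for symmetric positive definite (SPD) problems.
\begin{enumerate}
\item Multipliers may be used on the $m$ finest levels, for any $m$, and the remaining coarse solver may be any linear map. The Jordan blocks of FETI-DP and BDDC then agree for every eigenvalue other than one (Theorem~\ref{thm:main}). This holds for the standard block-triangular preconditioner if the averaging preserves the coarse degrees of freedom, and for a corrected preconditioner with any averaging.
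\item With multipliers on all decomposition levels we obtain a \emph{dual} multilevel FETI-DP method. It applies preconditioned conjugate gradients (PCG) to one SPD system, has no inner iterations, and has the nonunit eigenvalues of multilevel BDDC.
\item For SPD coarse solvers, the GMRES residuals of FETI-DP and BDDC bound each other with a shift of at most one step. So do the PCG errors of the dual method and multilevel BDDC (Theorem~\ref{thm:krylov}). The GMRES bound involves no eigenvector condition number and requires no rescaling of the coarse solver.
\item For the uncorrected preconditioner, with an SPD coarse solver lying above or below the exact inverse, we give a necessary and sufficient condition for equality of the spectra. In the first case we also give a sharp comparison of the individual eigenvalues (Theorem~\ref{thm:triangular}).
\end{enumerate}

Section~\ref{sec:model} fixes the algebraic setting, and Section~\ref{sec:methods} reviews the known methods. The new methods are formulated in Section~\ref{sec:new} and analyzed in Section~\ref{sec:analysis}. Section~\ref{sec:examples} contains examples, and two proofs are given in the Appendix.

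\section{Model problem and substructuring components}\label{sec:model}

All spaces are real, Euclidean and finite dimensional. We write $\|x\|_X^2=x^TXx$ for an SPD operator $X$, and inequalities between symmetric operators refer to their quadratic forms. We consider the problem
\begin{equation}\label{eq:problem}
Au=f,
\end{equation}
where $A$ is SPD on $U\neq\{0\}$. It may be a finite element stiffness matrix or its Schur complement on the subdomain interfaces. We use the setting of~\cite{MS}, supplemented by the coarse degrees of freedom.

\begin{definition}\label{def:dec}
A \emph{decomposition} of $A$ consists of an SPD operator $S$ on a space $\Wt$, a surjective linear map $C:\Wt\to U_c$, and linear maps
\[
R:U\to\Wt,\qquad E:\Wt\to U,\qquad B:\Wt\to\Lambda,\qquad B_D^T:\Lambda\to\Wt
\]
such that $A=R^TSR$ and
\begin{equation}\label{eq:pair}
RE+B_D^TB=I,\qquad ER=I,\qquad BB_D^T=I,\qquad BR=0,\qquad EB_D^T=0.
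\end{equation}
\end{definition}

Condition~\eqref{eq:pair} says that $(u,j)\mapsto Ru+B_D^Tj$ and $w\mapsto(Ew,Bw)$ are mutually inverse.

In substructuring, $\Wt$ consists of the subdomain interface vectors with continuous coarse degrees of freedom, $S$ is the sum of the subdomain energies, and $C$ returns the global coarse degrees of freedom. The map $R$ copies a global vector to the subdomains, $E$ is a weighted average, $B$ evaluates jumps, $\Lambda=B\Wt$, and $B_D$ is the scaled jump operator. The first, second and fourth identities in~\eqref{eq:pair} are standard~\cite{MDT}. The other two follow from $B_D^TBw=w-REw$.

Interior unknowns may also be retained, as is needed on coarser levels. Split each vector into its interior and discrete harmonic parts, which are orthogonal in energy. On the interior part, let $R$ and $E$ be the identity and let $B$ and $C$ vanish, and let $B_D^T$ take discrete harmonic values. This again gives a decomposition.

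Put $\Wt_\Delta=\nul C$. Let $\Psi u_c$ be the vector of minimal energy with $C\Psi u_c=u_c$, and let $S_c=\Psi^TS\Psi$ be the coarse matrix. The subdomain solves define a symmetric operator $\SD$ by
\[
\SD g\in\Wt_\Delta,\qquad v^TS\,\SD g=v^Tg\quad\text{for all }v\in\Wt_\Delta.
\]
The maps $\Psi C$ and $\SD S$ are complementary $S$-orthogonal projections. Thus
\begin{equation}\label{eq:split}
C\Psi=I,\qquad C\SD=0,\qquad \Psi C+\SD S=I,\qquad S\Psi=C^TS_c,
\end{equation}
and $H:=S^{-1}=\Psi S_c^{-1}\Psi^T+\SD$. Finally, we define
\[
\omega=\|RE\|_S^2,\qquad G=CB_D^T:\Lambda\to U_c .
\]
We call the decomposition \emph{compatible} if $G=0$. Equivalently $CRE=C$, that is, averaging does not change the coarse degrees of freedom.

With nodal weights, compatibility holds for corner constraints. It also holds for edge or face averages if the weights of each subdomain are constant on each edge or face. It is built into the definition of $\Wt$ in~\cite[eq.~(4)]{Sousedik}. It may fail when the weights vary along an edge or face. The interaction of such weights with the constraints has been studied in the two-level case by Klawonn, K\"uhn and Rheinbach~\cite{KKR}. We assume compatibility only where we say so.

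\section{FETI-DP and BDDC methods}\label{sec:methods}

\subsection{FETI-DP}

Problem~\eqref{eq:problem} is equivalent to $Sw+B^T\lambda=E^Tf$, $Bw=0$, with $u=Ew$. Substituting $w=\Psi u_c+\SD(E^Tf-B^T\lambda)$ gives the saddle-point formulation
\begin{equation}\label{eq:saddle}
\cA\begin{bmatrix}u_c\\ \lambda\end{bmatrix}=Qf,\qquad
\cA=\begin{bmatrix}S_c&\Psi^TB^T\\ B\Psi&-B\SD B^T\end{bmatrix},\qquad
Q=\begin{bmatrix}\Psi^TE^T\\ -B\SD E^T\end{bmatrix}.
\end{equation}
Elimination of $u_c$ gives the dual formulation
\begin{equation}\label{eq:dual}
F\lambda=BHE^Tf,\qquad F=BHB^T .
\end{equation}
Both $F$ and the Dirichlet preconditioner $M_D=B_DSB_D^T$ are SPD. In particular, $\cA$ is nonsingular.

Given an approximation $M_c$ of $S_c^{-1}$, the methods of~\cite{KR07,Sousedik} precondition~\eqref{eq:saddle} by
\begin{equation}\label{eq:MT}
M_T=\begin{bmatrix}M_c&0\\ M_DB\Psi M_c&-M_D\end{bmatrix}.
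\end{equation}
With $\Ht=\Psi M_c\Psi^T+\SD$, the preconditioned operator is
\begin{equation}\label{eq:MTA}
M_T\cA=\begin{bmatrix}M_cS_c&M_c\Psi^TB^T\\ M_DB\Psi(M_cS_c-I)&M_DB\Ht B^T\end{bmatrix}.
\end{equation}

Implementations often take the multipliers from a space larger than $\Lambda=B\Wt$. Then $\cA$ is extended by zero on $\Lambda^\perp$, and $M_T$ is the compression of the extended preconditioner to $U_c\times\Lambda$. The right-preconditioned matrix is block triangular with diagonal blocks $\cA M_T$ and $0$. Redundancy therefore adds only the zero eigenvalues that are excepted in~\cite{Sousedik}.

\subsection{BDDC}

The BDDC preconditioner for~\eqref{eq:problem} with coarse solver $M_c$ is
\begin{equation}\label{eq:MB}
M_B=E\Ht E^T .
\end{equation}
If interior unknowns are retained, this formula includes the interior pre- and post-corrections of~\cite[Algorithm~11]{MSD}. For the exact coarse solver we have the following known result.

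\begin{theorem}[{\cite{MDT,BS}; see \cite[Theorems~4.1 and~4.2]{MS}}]\label{thm:known}
For any decomposition, the eigenvalues of $EHE^TA$ and of $M_DF$ lie in $[1,\omega]$. Those different from one coincide, with multiplicities. Moreover, $\|B_D^TB\|_S^2\le\omega$.
\end{theorem}

Note that $\omega=\lambda_{\max}(HE^TAE)=\lambda_{\max}(EHE^TA)$.

\subsubsection{Multilevel BDDC}

A \emph{hierarchy} with $L\ge2$ levels consists of decompositions of operators $A_\ell$ on $U_\ell$, $\ell=1,\dots,L-1$, where $A_1=A$ and $A_{\ell+1}$ is the coarse matrix of level~$\ell$. The components of level $\ell$ carry the subscript~$\ell$. Multilevel BDDC~\cite[Algorithm~17]{MSD} is the preconditioner $M_1$ defined by $M_L=A_L^{-1}$ and
\begin{equation}\label{eq:recursion}
M_\ell=E_\ell\left(\Psi_\ell M_{\ell+1}\Psi_\ell^T+S_{\Delta\ell}^{-1}\right)E_\ell^T .
\end{equation}
Theorem~\ref{thm:known} and induction give the product bound of~\cite{MSD},
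\begin{equation}\label{eq:product}
A_\ell^{-1}\le M_\ell\le\omega_\ell\cdots\omega_{L-1}\,A_\ell^{-1}.
\end{equation}

\section{Inexact and multilevel FETI-DP methods}\label{sec:new}

We first modify~\eqref{eq:MT} to account for incompatible weights.

\begin{algorithm}\label{alg:MF}
The preconditioner $M_F:(r_c,r_\lambda)\mapsto(u_c,\lambda)$ for~\eqref{eq:saddle} computes
\[
z=M_cr_c,\qquad y=B\Psi z-r_\lambda,
\]
and returns
\[
u_c=z-Gy,\qquad \lambda=M_Dy+G^T(r_c-S_cz).
\]
\end{algorithm}

For a compatible decomposition, $M_F=M_T$. In general, the correction costs one product with each of $G$, $G^T$ and $S_c$. The operators $M_c$ and $M_D$ are still applied once.

\begin{remark}\label{rem:full}
Definition~\ref{def:dec} permits $C=I$. Then $\cA=\left[\begin{smallmatrix}S&B^T\\ B&0\end{smallmatrix}\right]$, $G=B_D^T$, and $M_c$ approximates all of $S^{-1}$. Thus inexact subdomain Neumann solves, as in the unreduced method of~\cite{KR07} and the BDDC methods of~\cite{LW07}, are covered too. In this case Algorithm~\ref{alg:MF} reads $u_c=REM_cr_c+B_D^Tr_\lambda$, $\lambda=B_D(r_c-Su_c)$, and it is akin to the null-space preconditioners of Pestana and Rees~\cite{PR}.
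\end{remark}

Next we place multipliers on the levels $1,\dots,m$ of a hierarchy, where $1\le m\le L-1$. To do so, we collapse these levels into a single decomposition. Its space comes from multispace BDDC~\cite{MSD}, and what we add is the pair of jump operators. Let
\[
\mathbf W=\Wt_{\Delta1}\times\dots\times\Wt_{\Delta m}\times U_{m+1},\qquad
\boldsymbol\Lambda=\Lambda_1\times\dots\times\Lambda_m .
\]
For $\mathbf w=(d_1,\dots,d_m,u_{m+1})\in\mathbf W$, define $\mathbf S$ and $\mathbf C$ by
\[
\|\mathbf w\|_{\mathbf S}^2=\sum_{\ell=1}^m\|d_\ell\|_{S_\ell}^2+\|u_{m+1}\|_{A_{m+1}}^2,\qquad \mathbf C\mathbf w=u_{m+1}.
\]
The other operators are defined through the relations
\begin{equation}\label{eq:chain}
R_\ell u_\ell+B_{D\ell}^Tj_\ell=w_\ell=d_\ell+\Psi_\ell u_{\ell+1},\qquad \ell=1,\dots,m.
\end{equation}
Given $\mathbf w$, these have a unique solution, found for $\ell=m,\dots,1$ from $u_\ell=E_\ell w_\ell$ and $j_\ell=B_\ell w_\ell$. We set
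\[
\mathbf E\mathbf w=u_1,\qquad \mathbf B\mathbf w=\mathbf j=(j_1,\dots,j_m).
\]
Given $(u_1,\mathbf j)$, they also have a unique solution, found for $\ell=1,\dots,m$ from $u_{\ell+1}=C_\ell w_\ell$ and $d_\ell=w_\ell-\Psi_\ell u_{\ell+1}$. We define $\mathbf R$ and $\mathbf B_D^T$ by
\[
\mathbf Ru_1+\mathbf B_D^T\mathbf j=\mathbf w .
\]
Operators derived from these components are also printed in bold.

\begin{lemma}\label{lem:collapse}
The bold operators have the following properties.
\begin{enumerate}
\item[(a)] They form a decomposition of $A$ with coarse matrix $A_{m+1}$.
\item[(b)] For any $M_c$, its BDDC preconditioner~\eqref{eq:MB} is the operator $M_1$ obtained from~\eqref{eq:recursion} by starting with $M_{m+1}=M_c$. In particular, $\boldsymbol\omega\le\omega_1\cdots\omega_m$.
\item[(c)] If levels $1,\dots,m$ are compatible, then $\mathbf G=0$ and $\mathbf M_D=\diag(M_{D1},\dots,M_{Dm})$.
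\end{enumerate}
\end{lemma}

\begin{proof}
(a) The maps $\mathbf w\mapsto(u_1,\mathbf j)$ and $(u_1,\mathbf j)\mapsto\mathbf w$ solve the same relations~\eqref{eq:chain}, uniquely in both cases. Hence they are mutually inverse, which is~\eqref{eq:pair}. If $\mathbf j=0$, then
\[
\|u_\ell\|_{A_\ell}^2=\|w_\ell\|_{S_\ell}^2=\|d_\ell\|_{S_\ell}^2+\|u_{\ell+1}\|_{A_{\ell+1}}^2 ,
\]
and summation gives $\mathbf R^T\mathbf S\mathbf R=A$. The energy minimal basis is $\boldsymbol\Psi u=(0,\dots,0,u)$, so the coarse matrix is $A_{m+1}$.

(b) Given $r_1$ and $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_m)$, put
\begin{equation}\label{eq:down}
g_\ell=E_\ell^Tr_\ell-B_\ell^T\lambda_\ell,\qquad r_{\ell+1}=\Psi_\ell^Tg_\ell,\qquad \ell=1,\dots,m .
\end{equation}
Any solution of~\eqref{eq:chain} satisfies $r_\ell^Tu_\ell-\lambda_\ell^Tj_\ell=g_\ell^Tw_\ell=g_\ell^Td_\ell+r_{\ell+1}^Tu_{\ell+1}$. Summing over $\ell$, we find
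\[
(\mathbf E^Tr_1-\mathbf B^T\boldsymbol\lambda)^T\mathbf w=\sum_{\ell=1}^m g_\ell^Td_\ell+r_{m+1}^Tu_{m+1}.
\]
Since $\mathbf S$ is block diagonal, it follows that
\begin{equation}\label{eq:Hbold}
\widetilde{\mathbf H}(\mathbf E^Tr_1-\mathbf B^T\boldsymbol\lambda)=\left(S_{\Delta1}^{-1}g_1,\dots,S_{\Delta m}^{-1}g_m,\,M_cr_{m+1}\right).
\end{equation}
Take $\boldsymbol\lambda=0$ and apply $\mathbf E$. Descending induction in~\eqref{eq:chain} gives $u_\ell=M_\ell r_\ell$, so $\mathbf E\widetilde{\mathbf H}\mathbf E^T=M_1$. The bound on $\boldsymbol\omega$ is~\eqref{eq:product} for the first $m+1$ levels.

(c) We have $u_{\ell+1}=C_\ell R_\ell u_\ell+G_\ell j_\ell$. If $u_1=0$ and all $G_\ell$ vanish, then all $u_\ell$ vanish. Hence $\mathbf B_D^T\mathbf j=(B_{D1}^Tj_1,\dots,B_{Dm}^Tj_m,0)$, and both claims follow.
\end{proof}

The \emph{FETI-DP method with $m$ dual levels} is the system~\eqref{eq:saddle} for the collapsed decomposition, preconditioned by Algorithm~\ref{alg:MF}. Its unknowns are $u_{m+1},\lambda_1,\dots,\lambda_m$. The method of~\cite{Sousedik} is the compatible case with $m=1$ and $M_c=M_2$.

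The \emph{dual multilevel FETI-DP method} is PCG for the system~\eqref{eq:dual} of the collapsed decomposition with $m=L-1$, preconditioned by $\mathbf M_D$. By~\eqref{eq:Hbold}, its residual is evaluated as follows.

\begin{algorithm}\label{alg:dual}
Given $\lambda_1,\dots,\lambda_{L-1}$, put $r_1=f$.
\begin{enumerate}
\item For $\ell=1,\dots,L-1$, compute $g_\ell$ and $r_{\ell+1}$ from~\eqref{eq:down}.
\item Solve $A_Lu_L=r_L$.
\item For $\ell=L-1,\dots,1$, compute $w_\ell=S_{\Delta\ell}^{-1}g_\ell+\Psi_\ell u_{\ell+1}$, $u_\ell=E_\ell w_\ell$ and $j_\ell=B_\ell w_\ell$.
\end{enumerate}
The residual of~\eqref{eq:dual} is $(j_1,\dots,j_{L-1})$, and $u_1$ is the associated primal approximation. For $f=0$, the residual is $-\mathbf F\boldsymbol\lambda$.
\end{algorithm}

This is one cycle of multilevel BDDC with interface forces added on each level. The method looks for the forces that remove all jumps from the cycle, and then $u_1$ solves~\eqref{eq:problem} exactly. The only global solve is the one with $A_L$. In the compatible case, Lemma~\ref{lem:collapse}(c) shows that $\mathbf M_D$ can be applied on all levels concurrently. Otherwise it requires one pass through~\eqref{eq:chain} and one transposed pass.

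\section{Analysis of the methods}\label{sec:analysis}

By Lemma~\ref{lem:collapse}, it suffices to analyze a single decomposition, and we drop the bold type. In the two-level theory, the operators $B_DSR$ and $EHB^T$ transfer eigenvectors between BDDC and FETI-DP; see~\cite{SM} and the appendix of~\cite{Sousedik}. We extend them by a coarse component, which yields an exact factorization. Define
\begin{align*}
Tv&=(CRv,\,-B_DSRv),\\
Z(u_c,\lambda)&=E\left(\Psi(M_cS_c-I)u_c+\Ht B^T\lambda\right),\\
Y(r_c,r_\lambda)&=R^TS\left(RE\Psi M_cr_c-\Psi S_c^{-1}r_c+B_D^Tr_\lambda\right).
\end{align*}

\begin{lemma}\label{lem:factor}
For any decomposition and any linear map $M_c$, we have $\cA T=QA$ and
\begin{align}
M_F\cA&=I+TZ,& M_BA&=I+ZT,\label{eq:left}\\
\cA M_F&=I+QY,& AM_B&=I+YQ.\label{eq:right}
\end{align}
\end{lemma}

\begin{proof}
The proof is in the Appendix.
\end{proof}

We can now state the main result. We write $n=\dim U$, and $n_F$ for the order of~$\cA$.

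\begin{theorem}\label{thm:main}
Consider a hierarchy with $L\ge2$ levels. Let $1\le m\le L-1$, and let $M_c$ be any linear map on $U_{m+1}$. Let $K=M_F\cA$ be the preconditioned operator of the FETI-DP method with $m$ dual levels. Let $P=M_BA$ be that of BDDC, given by~\eqref{eq:recursion} with $M_{m+1}=M_c$.
\begin{enumerate}
\item[(a)] For every complex $\theta\ne1$, the Jordan blocks of $K$ and $P$ with eigenvalue $\theta$ agree in number and size.
\item[(b)] If $M_c$ is SPD, then all eigenvalues of $K$ are real and positive.
\item[(c)] If $M_c$ is symmetric and $M_c\ge A_{m+1}^{-1}$, then $K$ is diagonalizable, and $\diag(K,I_n)$ is similar to $\diag(P,I_{n_F})$. This applies when $M_c$ is multilevel BDDC for the remaining levels, in which case $P$ is the $L$-level BDDC operator for every~$m$.
\item[(d)] The eigenvalues different from one of the dual multilevel FETI-DP method and of $L$-level BDDC coincide, with multiplicities. All eigenvalues of both lie in $[1,\omega_1\cdots\omega_{L-1}]$.
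\end{enumerate}
If levels $1,\dots,m$ are compatible, then (a)--(c) hold for the block-triangular preconditioner $M_T$.
\end{theorem}

\begin{proof}
We work with the collapsed decomposition.

(a) We use the classical argument for the products $TZ$ and $ZT$, cf.~\cite{Flanders}. By~\eqref{eq:left}, $KT=TP$ and $ZK=PZ$. Hence $T$ maps $\nul(P-\theta I)^k$ into $\nul(K-\theta I)^k$, and $Z$ maps the second space into the first. For $\theta\neq1$, the compositions $ZT=P-I$ and $TZ=K-I$ are invertible on these spaces. The two spaces therefore have the same dimension for every~$k$.

(b) In this case $\Ht$ and $M_B$ are SPD. Thus $P$ is diagonalizable with positive eigenvalues, and we apply~(a).

(c) It remains to show that $K$ has no Jordan block of size greater than one for the eigenvalue one. Put $X=M_c-S_c^{-1}\ge0$ and $T_D=EHB^T$. Since $\Ht=H+\Psi X\Psi^T$,
\begin{equation}\label{eq:Z}
Z(u_c,\lambda)=E\Psi X(S_cu_c+\Psi^TB^T\lambda)+T_D\lambda .
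\end{equation}
The maps $RA^{-1}R^TS$ and $HB^TF^{-1}B$ are the $S$-orthogonal projections onto $\range R=\nul B$ and onto its complement, so their sum is~$I$. Multiplying by $E$ on the left and by $HE^T$ on the right gives $EHE^T=A^{-1}+T_DF^{-1}T_D^T$. Hence
\[
ZTA^{-1}=M_B-A^{-1}=E\Psi X\Psi^TE^T+T_DF^{-1}T_D^T .
\]
Both terms are positive semidefinite, so $\range ZT=\range(E\Psi X^{1/2})+\range T_D$. By~\eqref{eq:Z}, this space contains $\range Z$.

Now let $(TZ)^2x=0$, and write $Zx=ZTv$. Then $(ZT)^3v=Z(TZ)^2x=0$. Since $ZT$ is diagonalizable, $Zx=ZTv=0$, and so $TZx=0$. Thus $K$ is diagonalizable, and the similarity follows from~(a). The statement on multilevel BDDC follows from~\eqref{eq:product} and Lemma~\ref{lem:collapse}(b).

(d) Apply Theorem~\ref{thm:known} to the collapsed decomposition with $m=L-1$, and use Lemma~\ref{lem:collapse}(b).

The last assertion holds because $M_F=M_T$ by Lemma~\ref{lem:collapse}(c).
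\end{proof}

\begin{remark}\label{rem:source}
The compatible case with $m=1$ and $M_c=M_2$ contains~\cite[Theorem~4]{Sousedik}. The argument given there compares BDDC with the $(2,2)$ block of~\eqref{eq:MTA}, under the assumption that $\Ht S=I$ on a space containing $\Wt$. Since $\Ht S\Psi=\Psi M_cS_c$, this assumption implies $M_c=S_c^{-1}$. The $(2,2)$ block alone does not carry the spectrum. Indeed, in the compatible case Theorem~\ref{thm:main}(a) gives
\[
\tr(P-I)-\tr(M_DB\Ht B^T-I)=\tr(M_cS_c-I),
\]
and for multilevel BDDC the right-hand side is positive unless the coarse solve is exact.
\end{remark}

Eigenvalues alone do not determine the convergence of GMRES. The factorizations~\eqref{eq:right} allow us to compare the iterations directly. For SPD $M_c$, we measure a residual $s=(r_c,r_\lambda)$ of~\eqref{eq:saddle} by
\[
\|s\|_*^2=\|r_c\|_{M_c}^2+\|r_\lambda\|_{M_D}^2 .
\]

\begin{theorem}\label{thm:krylov}
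Consider any decomposition, for example a collapsed one, and let $k\ge0$.
\begin{enumerate}
\item[(a)] Let $M_c$ be symmetric with $\alpha S_c^{-1}\le M_c\le\beta S_c^{-1}$, where $0<\alpha\le1\le\beta$. Put
\[
\kappa=\frac{\beta\omega}{\alpha},\qquad \kappa_B=\frac{\lambda_{\max}(M_BA)}{\lambda_{\min}(M_BA)}\le\kappa,\qquad q=\frac{\sqrt{\kappa_B}-1}{\sqrt{\kappa_B}+1}.
\]
Let $s^{(k)}$ be the residuals of unrestarted GMRES for~\eqref{eq:saddle}, right-preconditioned by $M_F$, in the norm $\|\cdot\|_*$. Let $r^{(k)}$ be those for~\eqref{eq:problem}, right-preconditioned by $M_B$, in the norm $\|\cdot\|_{M_B}$. With zero initial guesses,
\begin{equation}\label{eq:gmres}
\frac{1}{\sqrt5\,\kappa}\|r^{(k+1)}\|_{M_B}\le\|s^{(k)}\|_*\le\sqrt\omega\,\|r^{(k)}\|_{M_B}\le2\sqrt\omega\,q^k\|f\|_{M_B}.
\end{equation}
With any initial guess, $\|s^{(k+1)}\|_*\le2\sqrt{5\omega}\,\kappa\,q^k\|s^{(0)}\|_*$.
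\item[(b)] Let $\lambda^{(k)}$ and $u^{(k)}$ be the PCG iterates for~\eqref{eq:dual} and~\eqref{eq:problem}, with preconditioners $M_D$ and $EHE^T$ and zero initial guesses. Then
\[
\|u-u^{(k+1)}\|_A\le\sqrt{\omega-1}\,\|\lambda-\lambda^{(k)}\|_F,\qquad
\|\lambda-\lambda^{(k)}\|_F\le\sqrt{\omega-1}\,\|u-u^{(k)}\|_A .
\]
For the collapsed decomposition with $m=L-1$, these are the iterates of dual multilevel FETI-DP and of multilevel BDDC.
\end{enumerate}
\end{theorem}

\begin{proof}
Below, $p$ denotes a polynomial of degree at most $k$ with $p(0)=1$.

(a) We have $\alpha H\le\Ht\le\beta H$. By Theorem~\ref{thm:known}, $\alpha A^{-1}\le M_B\le\beta\omega A^{-1}$, so $\kappa_B\le\kappa$. The same theorem and $\SD S\SD=\SD$ give
\begin{equation}\label{eq:Qbound}
\|Qr\|_*^2=\|\Psi^TE^Tr\|_{M_c}^2+\|B_D^TB\SD E^Tr\|_S^2\le\omega\|r\|_{M_B}^2 .
\end{equation}
The three terms in the definition of $Y$ have $S$-norms at most $\sqrt{\beta\omega}\,\|r_c\|_{M_c}$, $\alpha^{-1/2}\|r_c\|_{M_c}$ and $\|r_\lambda\|_{M_D}$. Moreover, $\|R^TSw\|_{M_B}\le\sqrt\kappa\,\|R^TSw\|_{A^{-1}}\le\sqrt\kappa\,\|w\|_S$. Hence
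\begin{equation}\label{eq:Ybound}
\|Ys\|_{M_B}\le\kappa\left(2\|r_c\|_{M_c}+\|r_\lambda\|_{M_D}\right)\le\sqrt5\,\kappa\,\|s\|_* .
\end{equation}
From~\eqref{eq:right} we obtain
\begin{align*}
(I-AM_B)\,p(AM_B)f&=-Y\,p(\cA M_F)Qf,\\
p(\cA M_F)Qf&=Q\,p(AM_B)f,\\
(I-\cA M_F)\,p(\cA M_F)&=-Q\,p(AM_B)Y .
\end{align*}
The first two identities, the bounds~\eqref{eq:Qbound} and~\eqref{eq:Ybound}, and the minimization property of GMRES give the first two inequalities in~\eqref{eq:gmres}. The operator $AM_B$ is self-adjoint in the $M_B$ inner product, so a scaled Chebyshev polynomial gives $\|p(AM_B)\|_{M_B}\le2q^k$. This completes~\eqref{eq:gmres}. Used in the third identity, it gives the bound for any initial guess.

(b) Put $P=EHE^TA$ and $T_P=B_DSR$. By~\eqref{eq:pair}, $B^TT_P=SR-E^TA$. Therefore
\begin{align*}
T_P^TFT_P&=(SR-E^TA)^TH(SR-E^TA)=A(P-I),\\
M_DFT_P&=-B_DS(I-RE)HE^TA=T_PP .
\end{align*}
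Since $\cA T=QA$, the exact multiplier is $\lambda=-T_Pu$. With $e_p=p(P)u$, the minimization property of PCG gives
\[
\|\lambda-\lambda^{(k)}\|_F^2=\min_p\,e_p^TA(P-I)e_p,\qquad \|u-u^{(k)}\|_A^2=\min_p\,\|e_p\|_A^2,
\]
and $\|u-u^{(k+1)}\|_A\le\|(I-P)e_p\|_A$ for every $p$. Both claims follow, because $P-I$ is $A$-self-adjoint with spectrum in $[0,\omega-1]$.
\end{proof}

Finally, we determine what happens if the correction in Algorithm~\ref{alg:MF} is omitted although $G\neq0$.

\begin{theorem}\label{thm:triangular}
Consider any decomposition with $\Lambda\neq\{0\}$ and an SPD coarse solver $M_c$. Put $\Xi=M_D^{-1}G^T(S_c-M_c^{-1})G$.
\begin{enumerate}
\item[(a)] $\det(M_BA)=\det(M_T\cA)\det(I-\Xi)$.
\item[(b)] Suppose that $M_c\ge S_c^{-1}$ or $M_c\le S_c^{-1}$. Then the eigenvalues different from one of $M_T\cA$ and $M_BA$ coincide, with algebraic multiplicities, if and only if $(M_cS_c-I)G=0$.
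\item[(c)] Suppose that $S_c^{-1}\le M_c\le\beta S_c^{-1}$ with $\beta\ge1$. Then $\gamma=\lambda_{\max}(\Xi)^{1/2}\le(1-1/\beta)^{1/2}$, and the eigenvalues of $M_T\cA$ are real and positive. The increasingly ordered eigenvalues $\theta_i$ of $\diag(M_BA,I_{n_F})$ and $\tau_i$ of $\diag(M_T\cA,I_n)$ satisfy
\begin{equation}\label{eq:compare}
(1-\gamma)\,\tau_i\le\theta_i\le(1+\gamma)\,\tau_i,\qquad i=1,\dots,n+n_F .
\end{equation}
For each $\gamma\in[0,1)$, there are a decomposition and a coarse solver for which both constants are attained.
\end{enumerate}
\end{theorem}

\begin{proof}
Sharpness is shown in Section~\ref{sec:examples}. The rest is proved in the Appendix.
\end{proof}

By Remark~\ref{rem:full}, Theorem~\ref{thm:triangular} also compares the unreduced inexact FETI-DP method with BDDC using the same inexact Neumann solver.

\section{Examples}\label{sec:examples}

We report no new computations, and illustrate the results on a problem that can be solved by hand. Take two subdomains that share two nodes, with identity Schur complements, and let the interface average be the only coarse degree of freedom. An orthonormal basis of $\Wt$ is
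\[
\psi=\tfrac12(1,1;1,1),\qquad a=\tfrac12(1,-1;1,-1),\qquad b=\tfrac12(1,-1;-1,1),
\]
and $\psi,a$ span $\range R$. Give the first subdomain the weights $(1+\xi)/2$ and $(1-\xi)/2$ at the two nodes, and give the second the complementary weights. Any real $\xi$ is allowed, and the weights are positive for $|\xi|<1$. Then $REb=\xi\psi$. With $C=\psi^T$ and $B=b^T$, we find
\[
B_D^T=b-\xi\psi,\qquad G=-\xi,\qquad S_c=1,\qquad M_D=1+\xi^2,\qquad \cA=\diag(1,-1).
\]
For a coarse solver $M_c=t$, the BDDC operator has the eigenvalues $1$ and $t+\xi^2$, while
\[
M_T\cA=\begin{bmatrix}t&0\\0&1+\xi^2\end{bmatrix},\qquad
M_F\cA=\begin{bmatrix}t&\xi\\ \xi(t-1)&1+\xi^2\end{bmatrix}.
\]
The second matrix has the eigenvalues $1$ and $t+\xi^2$, as Theorem~\ref{thm:main} requires. For $t=1-\xi^2$ and $0<|\xi|<1$, it has a Jordan block of size two. Thus positive definiteness of $M_c$ alone does not suffice in Theorem~\ref{thm:main}(c).

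Now decompose the coarse problem $S_c=\frac12+\frac12$ into its two elements, with weights $(1\pm\xi)/2$ and no further coarse degrees of freedom:
\[
S_2=\tfrac12I,\quad R_2=\begin{bmatrix}1\\1\end{bmatrix},\quad E_2=\tfrac12\begin{bmatrix}1+\xi&1-\xi\end{bmatrix},\quad
B_2=\tfrac12\begin{bmatrix}1&-1\end{bmatrix},\quad B_{D2}^T=\begin{bmatrix}1-\xi\\-1-\xi\end{bmatrix}.
\]
Then $t=M_2=1+\xi^2$, and multilevel BDDC has the eigenvalues $1$ and $1+2\xi^2$. The dual multilevel method has the same eigenvalues, since
\[
\mathbf F=I,\qquad \mathbf M_D=\begin{bmatrix}1+\xi^2&\xi^2\\ \xi^2&1+\xi^2\end{bmatrix}.
\]
In contrast, $M_T\cA=(1+\xi^2)I$. So the theorem of~\cite{Sousedik} does not extend to incompatible weights with the uncorrected preconditioner. Here $\gamma=\xi^2/(1+\xi^2)$ takes every value in $[0,1)$, and
\[
\theta_3=1=(1-\gamma)\tau_3,\qquad \theta_4=1+2\xi^2=(1+\gamma)\tau_4 .
\]
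This proves the sharpness in Theorem~\ref{thm:triangular}(c).

A similar pattern appears in the dam problem of~\cite[Table~3]{Sousedik}. With corner constraints, the largest eigenvalue reported for both three-level methods is $99.5$. After edge averages are added, it is $22.0$ for FETI-DP and $21.1$ for BDDC. This is consistent with weights that vary along the edges, although we have not verified that they are the cause.

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:factor}]
Let $x=(u_c,\lambda)$ and $(r_c,r_\lambda)=\cA x$, and put $w=\Psi u_c-\SD B^T\lambda$. By~\eqref{eq:split}, $I-S\SD=C^T\Psi^T$, and hence
\begin{equation}\label{eq:w}
Cw=u_c,\qquad Bw=r_\lambda,\qquad Sw+B^T\lambda=C^Tr_c .
\end{equation}
Let $z=M_cr_c$ and $y=B\Psi z-r_\lambda$ as in Algorithm~\ref{alg:MF}, and put $d=\Psi z-w$. Substituting $r_c=S_cu_c+\Psi^TB^T\lambda$ gives $d=\Psi(M_cS_c-I)u_c+\Ht B^T\lambda$, so $Zx=Ed$. By~\eqref{eq:w},
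\[
Cd=z-u_c,\qquad Bd=y,\qquad Sd=C^T(S_cz-r_c)+B^T\lambda .
\]
Thus $RZx=REd=d-B_D^Ty$. Using $B_DB^T=I$ and $B_DC^T=G^T$, we obtain
\begin{align*}
CRZx&=(z-Gy)-u_c,\\
-B_DSRZx&=\left(M_Dy+G^T(r_c-S_cz)\right)-\lambda .
\end{align*}
This says that $TZx=M_F\cA x-x$, which is the first identity in~\eqref{eq:left}.

Next take $x=Tv$. Then $u_c=CRv$, and $B^T\lambda=E^TAv-SRv$ by~\eqref{eq:pair}. From~\eqref{eq:split},
\begin{align*}
w&=\Psi CRv+\SD SRv-\SD E^TAv=Rv-\SD E^TAv,\\
r_c&=S_cCRv-\Psi^TSRv+\Psi^TE^TAv=\Psi^TE^TAv .
\end{align*}
Since $r_\lambda=Bw=-B\SD E^TAv$, we have $\cA T=QA$. Moreover, $d=\Ht E^TAv-Rv$, so $ZTv=Ed=M_BAv-v$. This is the second identity in~\eqref{eq:left}.

Return to a general $x$. By~\eqref{eq:w} and $BR=0$,
\[
REd=RE\Psi z-w+B_D^Tr_\lambda,\qquad R^TSw=R^TC^Tr_c=R^TS\Psi S_c^{-1}r_c .
\]
Therefore $AZx=R^TS\,REd=Y\cA x$, that is, $Y=AZ\cA^{-1}$. Since also $Q=\cA TA^{-1}$, the identities~\eqref{eq:right} follow from~\eqref{eq:left} by conjugation with $\cA$ and $A$, respectively.
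\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:triangular}]
Write $M_c-S_c^{-1}=VV^T$ with a square matrix $V$, which may be complex. Transposes are taken without conjugation. On $U_c\times\Lambda$, define
\[
\cF=\begin{bmatrix}I&V^T\Psi^TB^T\\ B\Psi V&B\Ht B^T\end{bmatrix},\qquad
\cD=\begin{bmatrix}I+V^TS_cV&-V^TS_cG\\ -G^TS_cV&M_D\end{bmatrix},
\]
and let $\cD_0$ be the block diagonal part of $\cD$. We first establish two facts.

\emph{The eigenvalues different from one of $M_BA$ and $\cD\cF$ coincide, with algebraic multiplicities.} On $U_c\times\Wt$, put $S'=\diag(I,S)$ and
\[
R'=\begin{bmatrix}0\\R\end{bmatrix},\quad E'=\begin{bmatrix}E\Psi V&E\end{bmatrix},\quad
B'=\begin{bmatrix}I&0\\B\Psi V&B\end{bmatrix},\quad
(B_D')^T=\begin{bmatrix}I&0\\-\Psi V&B_D^T\end{bmatrix}.
\]
Block multiplication shows that these maps satisfy~\eqref{eq:pair}. Using $\Ht=H+\Psi VV^T\Psi^T$ and $\Psi^TSB_D^T=S_cG$, we also find
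\[
(R')^TS'R'=A,\quad E'(S')^{-1}(E')^T=M_B,\quad B'(S')^{-1}(B')^T=\cF,\quad B_D'S'(B_D')^T=\cD .
\]
With $T_P'=B_D'S'R'$ and $T_D'=E'(S')^{-1}(B')^T$, the relations~\eqref{eq:pair} give $T_D'T_P'=I-M_BA$ and $T_P'T_D'=I-\cD\cF$. This proves the first fact.

\emph{The matrices $M_T\cA$ and $\cD_0\cF$ have the same characteristic polynomial.} This is a form of the symmetrization of Bramble and Pasciak~\cite{BP}. We have
\begin{equation}\label{eq:V}
M_cS_c-I=VV^TS_c,\qquad V^TS_cM_c=(I+V^TS_cV)V^T .
\end{equation}
With $J=\diag(V^TS_c,I)$, formulas~\eqref{eq:MTA} and~\eqref{eq:V} give $JM_T\cA=\cD_0\cF J$. This holds for every square $V$, if $M_c$ is defined as $S_c^{-1}+VV^T$. The two characteristic polynomials thus agree for invertible $V$. They depend continuously on $V$, so they agree for all~$V$.

(a) The matrix $I+V^TS_cV$ is invertible, since its determinant is $\det(M_cS_c)$. By~\eqref{eq:V},
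\begin{equation}\label{eq:woodbury}
S_cV(I+V^TS_cV)^{-1}V^TS_c=S_cVV^TM_c^{-1}=S_c-M_c^{-1}.
\end{equation}
The Schur complement of the first block of $\cD$ is therefore $M_D(I-\Xi)$, and $\det\cD=\det\cD_0\det(I-\Xi)$. Multiplication by $\det\cF$ and the two facts give~(a).

(b) The matrix $\Xi$ is self-adjoint in the $M_D$ inner product. If $M_c\le S_c^{-1}$, its eigenvalues are nonpositive. If $S_c^{-1}\le M_c\le\beta S_c^{-1}$, then $0\le S_c-M_c^{-1}\le(1-1/\beta)S_c$. Also $G^TS_cG\le M_D$, because $\Psi C$ is an $S$-orthogonal projection. In this case the eigenvalues of $\Xi$ lie in $[0,1-1/\beta]$.

If the spectra coincide as stated, then $\det(M_T\cA)=\det(M_BA)>0$, and (a) gives $\det(I-\Xi)=1$. In either case this forces $\Xi=0$. Since $S_c-M_c^{-1}$ is semidefinite, we get $(S_c-M_c^{-1})G=0$, and so $(M_cS_c-I)G=0$.

Conversely, suppose that $(M_cS_c-I)G=0$. Choose $V=(M_c-S_c^{-1})^{1/2}$ or $V=\mathrm i\,(S_c^{-1}-M_c)^{1/2}$, according to the sign. Then $VV^TS_cG=0$ implies $V^TS_cG=0$. Hence $\cD=\cD_0$, and the two facts give the claim.

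(c) The bound on $\gamma$ was obtained in the proof of~(b). Choose $V$ real. Then $\cD_0$ is SPD, and so is $\cF$, because $B'$ is surjective. The eigenvalues of $\cD_0\cF$ are therefore real and positive. By~\eqref{eq:woodbury}, the off-diagonal blocks of $\cD_0^{-1/2}\cD\cD_0^{-1/2}$ have norm~$\gamma$. Hence
\[
(1-\gamma)\cD_0\le\cD\le(1+\gamma)\cD_0 .
\]
By the two facts, $\theta_i$ and $\tau_i$ are the ordered eigenvalues of the symmetric matrices $\diag(\cF^{1/2}\cD\cF^{1/2},I_n)$ and $\diag(\cF^{1/2}\cD_0\cF^{1/2},I_n)$. The Courant--Fischer theorem now gives~\eqref{eq:compare}.
\end{proof}

\end{document}
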